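# A short proof of asymptotic normality for the local density power divergence estimator of conditional Pareto-type tails

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dierckx, Goegebeur and Guillou (2014) estimate a conditional tail index by local robust fits of the extended Pareto distribution, and show that the estimator is asymptotically normal with mean zero. We give a short proof of this theorem that uses neither empirical process theory nor explicit second derivatives of the criterion. One identity of the model yields the limiting Jacobian, its invertibility and the cancellation of the bias. One contraction yields existence, consistency and linearization. We keep the original second order, smoothness and rate conditions. We make explicit the range of moments on which smoothness in the covariate must hold, and this range is smaller than the one used in the original proof. An example shows that it cannot be left arbitrary.

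**AMS Subject Classifications:** 62G05, 62G20, 62G32, 62G35.

**Keywords:** Pareto-type distribution, tail index, density power divergence, information identity, contraction.

## 1 Introduction

A basic problem of extreme value statistics is to describe how the tail of a response $Y$ changes with a random covariate $X$. For a heavy tailed response the usual model is
$$\bar F(y;x):=\mathbb P(Y>y\mid X=x)=y^{-1/\gamma(x)}\ell_F(y;x),$$
with $\ell_F(\cdot;x)$ slowly varying, and the quantity to be estimated is the tail index $\gamma(x)>0$. Parametric and kernel estimators were proposed by Wang and Tsai (2009) and Daouia *et al.* (2011), respectively.

Without covariates, Beirlant *et al.* (2009) removed the asymptotic bias of tail index estimation by fitting an extended Pareto distribution to relative excesses. Dierckx *et al.* (2013) made this fit robust by means of the density power divergence of Basu *et al.* (1998). The local version is due to Dierckx, Goegebeur and Guillou (2014), henceforth DGG, whose main result (Theorem 3; we follow the numbering of their preprint) is its asymptotic normality with mean zero.

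The proof of DGG begins with a functional central limit theorem for three empirical processes, obtained by bracketing. It then computes the Hessian of the criterion entry by entry and adapts the consistency argument of Lehmann and Casella (1998). Three verifications are left to the reader: the positive definiteness of the limiting Hessian, the bounds on the third derivatives, and the matrix identity that cancels the bias. The Lehmann–Casella argument is also used in recent work on related estimators, such as Mancer *et al.* (2025).

In the present paper these steps are replaced by one observation. If $\psi$ is the estimating function and $\ell$ the score of the model, then the limiting Jacobian is minus the Gram matrix $\mathbb E(\psi\ell^\top)$. To first order, the true excess distribution departs from the Pareto law in the direction of the second component of $\ell$. The bias of the estimating function is therefore proportional to the second column of the same matrix, and it shifts only the second parameter. The only central limit theorem needed is that of Lindeberg and Feller. The same argument covers a misspecified or an estimated second order parameter.

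The ingredients are classical. The Gram form of the Jacobian appears in Basu *et al.* (1998). Our contraction is a variant of the inverse function argument of Foutz (1977). The expansion of the excess distribution is that of Beirlant *et al.* (2009, Proposition 2.3), which we rederive. Obtaining the bias of a threshold estimator from the expected score goes back at least to Smith (1987), and Beirlant *et al.* (2018) treat general directions of departure for likelihood estimators without covariates. Our contribution is to combine these ideas into a short and complete proof.

One point about the hypotheses needs mention. DGG assume smoothness in $x$ of conditional tail moments indexed by a rectangle $[S,0]\times[0,T]$, and leave its size implicit. We require $T\ge2$ and an explicit bound on $S$, both weaker than what their proof uses.

Section 2 describes the estimator and states the results. Section 3 shows that the theorem is false if the rectangle is arbitrary. The proofs of the results of Section 2 are collected in the appendix.

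## 2 Estimation procedure and asymptotic properties

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)\in\mathbb R^p\times(0,\infty)$, where $X$ has density $b$. Fix a point $x$ with $b(x)>0$ and a tuning constant $\alpha\ge0$. We write $\gamma_0>0$ and $\rho_0<0$ for the true first and second order parameters at $x$.

**Condition $(\mathcal R)$.** *For some $C\in(0,\infty)$,*
$$\bar F(y;x)=Cy^{-1/\gamma_0}\{1+\gamma_0^{-1}\delta(y;x)\},$$
*where $\delta(\cdot;x)$ is eventually nonzero and of constant sign, and $|\delta(\cdot;x)|$ is regularly varying with index $\rho_0/\gamma_0$.*

For $\theta=(\gamma,\delta)^\top$ with $\gamma>0$, $\rho<0$ and $\delta>\max\{-1,\gamma/\rho\}$, the extended Pareto density on $[1,\infty)$ is
$$g(z;\theta,\rho)=\gamma^{-1}(zA_1)^{-1-1/\gamma}A_2,$$
where $A_1:=1+\delta(1-z^{\rho/\gamma})$ and $A_2:=1+\delta\{1-(1+\rho/\gamma)z^{\rho/\gamma}\}$. Define the score and the estimating function by
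$$\ell:=\nabla_\theta\ln g,\qquad \psi:=g^\alpha\ell-\int_1^\infty g^{1+\alpha}\ell\,dz .$$

Let $K$ be a kernel. Throughout, the bandwidths $h_n$ and thresholds $u_n$ are nonrandom and satisfy
$$h_n\to0,\qquad u_n\to\infty,\qquad r_n:=\sqrt{nh_n^p\bar F(u_n;x)b(x)}\to\infty .$$
Put $Z_i:=Y_i/u_n$, $\delta_n:=\delta(u_n;x)$ and
$$\mathbb T_nf:=\frac1{r_n^2}\sum_{i=1}^nK\Big(\frac{x-X_i}{h_n}\Big)f(Z_i)\mathbf 1\{Z_i>1\}.$$
Up to a nonzero factor, the estimating equations (6) and (7) of DGG read
$$\mathbb T_n\psi(\cdot;\theta,\rho)=0. \tag{1}$$
They are solved for $\theta$, with $\rho$ fixed or estimated externally.

Let $\theta_0:=(\gamma_0,0)^\top$. Whatever the value of $\rho$, the density $g(\cdot;\theta_0,\rho)$ equals $q(z):=\gamma_0^{-1}z^{-1-1/\gamma_0}$. We denote this Pareto law by $Q$, and write $\nu f:=\int f\,d\nu$ for any measure $\nu$. A dot denotes the Jacobian in $\theta$. The symbols $\ell_\rho$, $\psi_\rho$ and $\dot\psi_\rho$ stand for the functions of $z$ obtained at $(\theta_0,\rho)$. Differentiating $\ln g$ gives
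$$\ell_\rho(z)=\gamma_0^{-1}\big(\gamma_0^{-1}\ln z-1,\ (1-\rho)z^{\rho/\gamma_0}-1\big)^\top. \tag{2}$$
We call $\eta$ the second component of $\ell_{\rho_0}$, and set $L(z):=1+\ln z$.

**Lemma 1** *Let $\tilde\rho<0$. There are a closed disc $\Theta$ centered at $\theta_0$ and a compact interval $I$ centered at $\tilde\rho$ such that, on $[1,\infty)\times\Theta\times I$, the function $\psi$ and its derivatives of order at most two in $(\theta,\rho)$ are continuous and bounded by a constant times $L(z)$. Moreover, for every $\rho<0$,*
$$Q\psi_\rho=0,\qquad -Q\dot\psi_\rho=Q(\psi_\rho\ell_\rho^\top)=Q(q^\alpha\ell_\rho\ell_\rho^\top)=:\mathbb C(\rho), \tag{3}$$
*and $\mathbb C(\rho)$ is positive definite.*

To control $\mathbb T_n$ we use the remaining assumptions of DGG. Let
$$f_{s,t}(z):=z^s(\ln z)^t,\qquad m(u,s,t;v):=\mathbb E[f_{s,t}(Y/u)\mathbf 1\{Y>u\}\mid X=v].$$

**Assumption $(\mathcal B)$** *The density $b$ is Lipschitz continuous.*

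**Assumption $(\mathcal K)$** *The kernel $K$ is a bounded density whose support $\Omega$ lies in the unit ball of $\mathbb R^p$.*

**Assumption $(\mathcal M)$** *For given $S<0$ and $T>0$,*
$$\Phi_n:=\sup_{(s,t)\in[S,0]\times[0,T]}\ \sup_{w\in\Omega}\left|\frac{m(u_n,s,t;x-h_nw)}{m(u_n,s,t;x)}-1\right|\to0 .$$

**Lemma 2** *Assume $(\mathcal R)$, $(\mathcal B)$, $(\mathcal K)$ and $(\mathcal M)$ with $T\ge2$.*

*(i) Uniformly over $f=f_{s,t}$ with $s\in[S,0]$ and $t\in\{0,1,2\}$,*
$$\mathbb E\mathbb T_nf=Qf+\delta_nQ(f\eta)+o(\delta_n)+O(h_n+\Phi_n).$$

*(ii) If $f$ is a continuous vector valued function on $[1,\infty)$ with $|f|\le cL$ for some constant $c$, then $\mathbb T_nf\xrightarrow{\mathbb P}Qf$ and*
$$r_n(\mathbb T_nf-\mathbb E\mathbb T_nf)\rightsquigarrow N\big(\mathbf 0,\|K\|_2^2\,Q(ff^\top)\big).$$

The first theorem gives existence, consistency and linearization together. In it, $\hat\rho_n$ may be a constant.

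**Theorem 1** *Assume $(\mathcal R)$, $(\mathcal B)$, $(\mathcal K)$ and $(\mathcal M)$ with $T\ge2$, and let $\hat\rho_n\xrightarrow{\mathbb P}\tilde\rho<0$. There is a fixed disc centered at $\theta_0$ in which, with probability tending to 1, equation (1) with $\rho=\hat\rho_n$ has exactly one solution. This solution is consistent for $\theta_0$, and every consistent sequence of solutions $\hat\theta_n$ satisfies*
$$\hat\theta_n-\theta_0=\xi_n+o_{\mathbb P}(|\xi_n|),\qquad \xi_n:=\mathbb C^{-1}(\tilde\rho)\,\mathbb T_n\psi_{\hat\rho_n}. \tag{4}$$

To describe the limit law, put $a:=\alpha(1+\gamma_0)$, $s(\rho):=(\rho-a)/\gamma_0$ and
$$\tau_\rho(z):=\big(1,\ z^{-a/\gamma_0},\ z^{s(\rho)},\ z^{-a/\gamma_0}\ln z\big)^\top .$$
Since $q^\alpha=\gamma_0^{-\alpha}z^{-a/\gamma_0}$, formula (2) gives
$$\psi_\rho=-\mathbb B(\rho)\tau_\rho,\qquad 
\mathbb B(\rho):=\gamma_0^{-\alpha-2}\begin{bmatrix}-\dfrac{\gamma_0a}{(1+a)^2}&\gamma_0&0&-1\\[3mm]-\dfrac{\gamma_0a\rho}{(1+a)(1+a-\rho)}&\gamma_0&-\gamma_0(1-\rho)&0\end{bmatrix}. \tag{5}$$
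Here the first column follows from $Q\psi_\rho=0$ and the Pareto moments
$$Qf_{s,j}=\frac{j!\,\gamma_0^j}{(1-s\gamma_0)^{j+1}},\qquad s\le0,\quad j=0,1,2. \tag{6}$$
Finally, let
$$\mathbf\Sigma(\rho):=\|K\|_2^2\,Q(\tau_\rho\tau_\rho^\top),\qquad \mathbb D(\rho):=Q(\tau_\rho\eta),$$
$$\mathbb V(\rho):=\mathbb C^{-1}(\rho)\mathbb B(\rho)\mathbf\Sigma(\rho)\mathbb B^\top(\rho)\mathbb C^{-1}(\rho).$$
These are the matrices of DGG; see the end of the appendix. Their rate conditions can be written as
$$r_n\delta_n\to\lambda\sqrt{b(x)}\ \text{ for some }\lambda\in\mathbb R,\qquad r_nh_n\to0,\qquad r_n\Phi_n\to0. \tag{7}$$
We can now state their main theorem.

**Theorem 2** *Assume $(\mathcal R)$, $(\mathcal B)$, $(\mathcal K)$, (7), and $(\mathcal M)$ with $T\ge2$ and $S\le s(\rho_0)$. If $\hat\theta_n=(\hat\gamma_n,\hat\delta_n)^\top$ is a consistent sequence of solutions of (1) with $\rho=\rho_0$, then*
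$$r_n\begin{bmatrix}\hat\gamma_n-\gamma_0\\ \hat\delta_n-\delta_n\end{bmatrix}\rightsquigarrow N_2\big(\mathbf 0,\mathbb V(\rho_0)\big).$$

The next two statements correspond to Proposition 1 and Theorem 4 of DGG.

**Proposition 1** *Let $\tilde\rho<0$. Assume $(\mathcal R)$, $(\mathcal B)$, $(\mathcal K)$, (7), and $(\mathcal M)$ with $T\ge2$ and $S\le s(\tilde\rho)$. Every consistent sequence of solutions of (1) with $\rho=\tilde\rho$ satisfies*
$$r_n(\hat\theta_n-\theta_0)\rightsquigarrow N_2\big(-\lambda\sqrt{b(x)}\,\mathbb C^{-1}(\tilde\rho)\mathbb B(\tilde\rho)\mathbb D(\tilde\rho),\ \mathbb V(\tilde\rho)\big).$$

**Theorem 3** *Under the assumptions of Theorem 2, with $S<s(\rho_0)$, its conclusion remains true when $\rho$ in (1) is replaced by any estimator $\hat\rho_n\xrightarrow{\mathbb P}\rho_0$.*

## 3 The range of moments in Assumption $(\mathcal M)$

DGG word $(\mathcal M)$ for some $S<0$ and $T>0$, and use as large a rectangle as their argument requires. They evaluate their processes on $[S,0]$ at $s(\rho_0)$, and on a neighborhood of this point when $\rho$ is estimated. They also apply their moment expansion at $s=2s(\rho_0)$ to compute the variance, and at $t=6$ in the bracketing step. Since $\Phi_n$ increases with the rectangle, our results apply whenever their proof does.

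We do not claim that our bounds on $S$ and $T$ are the best possible. The following example shows, however, that Theorem 2 fails if any $T>0$ is admitted. It plays no role in the proofs.

Take $p=1$, $x=0$, $\alpha=0$, $b(v)=(1-|v|)_+$, $K=\frac12\mathbf 1_{[-1,1]}$ and $h_n=1/u_n=n^{-1/3}$. Given $X=v$, let $Y$ equal $\exp(|v|^{-1/4})$ with probability $|v|^{7/4}$, and otherwise have survival function $1/(1+y)$. Then $(\mathcal R)$ holds at every $|v|<1$, with $\gamma_0=1$ and $\rho_0=-1$. Also $r_n\sim h_n^{-1/2}$ and $\delta_n\sim-h_n$.

The atom contributes at most $|v|^{(7-t)/4}$ to $m(u_n,s,t;v)$, while $m(u_n,s,t;0)$ is at least a constant times $h_n$, uniformly on the rectangle. Hence $\Phi_n=O(h_n^{(3-T)/4})$ for every $S<0$ and $T\le2$. For any $T<1$, therefore, both $(\mathcal M)$ and (7) hold, with $\lambda=0$.

Assumption $(\mathcal M)$ alone also holds with $T=2$, so Theorem 1 and Lemma 2(ii) apply. Here $\psi_{-1}(z)=(\ln z-1,\ 2/z-1)^\top$. By (8) below, the continuous part of the conditional law contributes $O(r_n\delta_n)=o(1)$ to $r_n\mathbb E\mathbb T_n\psi_{-1}$. For large $n$ the atom exceeds $u_n$ throughout the window, and it contributes
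$$r_n(1+u_n)\int K(w)\,b(h_nw)\,|h_nw|^{7/4}\begin{bmatrix}|h_nw|^{-1/4}+O(\ln u_n)\\ O(1)\end{bmatrix}dw\to\begin{bmatrix}2/5\\0\end{bmatrix}.$$
By (4), the normal limit of $r_n(\hat\gamma_n-\gamma_0,\ \hat\delta_n-\delta_n)^\top$ thus has mean $\mathbb C^{-1}(-1)(2/5,0)^\top\ne\mathbf 0$.

## Appendix

The letter $c$ denotes a constant that may change from line to line. Apart from calculus and Banach's fixed point theorem, we use the following standard facts.

**(F1)** If $R$ is regularly varying with index $\beta<0$, then $R(uz)/R(u)\to z^\beta$ as $u\to\infty$, uniformly in $z\ge1$ (Bingham *et al.*, 1987, Theorem 1.5.2).

**(F2)** If the moment generating functions of $W_n$ converge to that of $W$, and are finite, on an open interval that need not contain 0, then $W_n\rightsquigarrow W$ (Mukherjea *et al.*, 2006).

**(F3)** Let $W_n\rightsquigarrow W$. If the $W_n$ are uniformly integrable, then $\mathbb EW_n\to\mathbb EW$. The converse holds when $W_n$ and $W$ are nonnegative and integrable (Billingsley, 1999, Theorems 3.5 and 3.6).

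**(F4)** Let $V_{n,1},\dots,V_{n,n}$ be independent random vectors with $\sum_i\mathrm{Cov}(V_{n,i})\to\Gamma$ and $\sum_i\mathbb E[|V_{n,i}|^2\mathbf 1\{|V_{n,i}|>\varepsilon\}]\to0$ for all $\varepsilon>0$. Then $\sum_i(V_{n,i}-\mathbb EV_{n,i})\rightsquigarrow N(\mathbf 0,\Gamma)$ (van der Vaart, 1998, Proposition 2.27).

### Proof of Lemma 1

Choose $\Theta\times I$ so small that $\rho/\gamma$ stays away from 0 and $A_1,A_2\in[1/2,2]$ for all $z\ge1$. Each function $z^{\rho/\gamma}(\ln z)^k$ is then bounded on $[1,\infty)\times\Theta\times I$, and hence so is each parameter derivative of $A_1$ and $A_2$. From
$$\ln g=-\ln\gamma-(1+1/\gamma)(\ln z+\ln A_1)+\ln A_2$$
we see that every parameter derivative of $\ln g$ is $O(L)$, and that $g\le cz^{-1-\kappa}$ for some $\kappa>0$.

A parameter derivative of order $k\ge0$ of $g^\beta\ell$ is therefore $O(L)$ if $\beta=0$. If $\beta>0$ it is $O(g^\beta L^{k+1})$, hence bounded, and for $\beta\ge1$ it has an integrable majorant. Taking $\beta=\alpha$ and $\beta=1+\alpha$ proves the first assertion. The same bounds justify the differentiations under the integral sign below.

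For all parameter values we have $\int g\,dz=1$, and so $\int\psi g\,dz=0$ by the definition of $\psi$. Differentiating these two identities in $\theta$ at $\theta_0$ gives
$$Q\ell_\rho=0,\qquad Q\dot\psi_\rho+Q(\psi_\rho\ell_\rho^\top)=0.$$
Since $\psi_\rho-q^\alpha\ell_\rho$ is constant in $z$, (3) follows. The two components of (2) are linearly independent, so their Gram matrix $\mathbb C(\rho)$ is positive definite. ∎

### Proof of Lemma 2

*(i)* Let $Q_n$ be the law of $Z:=Y/u_n$ given $Z>1$ and $X=x$. By $(\mathcal R)$ and (F1), uniformly in $z\ge1$,
$$Q_n(z,\infty)=z^{-1/\gamma_0}\,\frac{\gamma_0+\delta(u_nz;x)}{\gamma_0+\delta_n}=z^{-1/\gamma_0}\Big\{1+\delta_n\frac{z^{\rho_0/\gamma_0}-1}{\gamma_0}+o(\delta_n)\Big\}.$$
On the other hand, (2) gives $\int_z^\infty\eta\,dQ=z^{-1/\gamma_0}(z^{\rho_0/\gamma_0}-1)/\gamma_0$. The signed measure $d\nu_n:=dQ_n-(1+\delta_n\eta)\,dQ$ thus has total mass zero, and $\nu_n(z,\infty)=z^{-1/\gamma_0}o(\delta_n)$ uniformly in $z$. The functions $f$ in (i) satisfy $|f'(z)|\le cL^2(z)/z$, so Fubini's theorem yields, uniformly in $f$,
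$$Q_nf-Qf-\delta_nQ(f\eta)=\int_1^\infty f'(z)\,\nu_n(z,\infty)\,dz=o(\delta_n). \tag{8}$$

For $k=1,2$, define finite measures $\mu_{n,k}$ on $[1,\infty)$ by
$$\mu_{n,k}f:=\frac n{r_n^2}\,\mathbb E\Big[K^k\Big(\frac{x-X}{h_n}\Big)f(Z)\mathbf 1\{Z>1\}\Big].$$
For $f=f_{s,t}$ as in (i), condition on $X$ and use $m(u_n,s,t;x)=\bar F(u_n;x)Q_nf$. With $(\mathcal B)$, $(\mathcal K)$ and $(\mathcal M)$ this gives
$$\begin{aligned}\mu_{n,k}f&=Q_nf\int_\Omega K^k(w)\,\frac{b(x-h_nw)}{b(x)}\,\frac{m(u_n,s,t;x-h_nw)}{m(u_n,s,t;x)}\,dw\\&=Q_nf\;\|K\|_k^k\,\{1+O(h_n+\Phi_n)\}.\end{aligned} \tag{9}$$
Since $\mathbb E\mathbb T_nf=\mu_{n,1}f$, part (i) follows from (8) and (9).

*(ii)* Normalize $\mu_{n,k}$ to a probability measure. By (8) and (9), the moment generating function of $\ln z$ on $(S,0)$ and its second moment converge to their values under $Q$. By (F2) and (F3), the normalized measures converge weakly to $Q$, and $L^2$ is uniformly integrable under them. Consequently $\mu_{n,k}\phi\to\|K\|_k^k\,Q\phi$ for every continuous $\phi$ with $|\phi|\le cL^2$.

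Write $r_n\mathbb T_nf=\sum_iV_{n,i}$, where $V_{n,i}:=r_n^{-1}K((x-X_i)/h_n)f(Z_i)\mathbf 1\{Z_i>1\}$. As $r_n^2/n\to0$,
$$\sum_i\mathrm{Cov}(V_{n,i})=\mu_{n,2}(ff^\top)-\frac{r_n^2}n(\mu_{n,1}f)(\mu_{n,1}f)^\top\to\|K\|_2^2\,Q(ff^\top). \tag{10}$$
The Lindeberg sum is at most $\mu_{n,2}(|f|^2\mathbf 1\{\|K\|_\infty|f|>\varepsilon r_n\})$, which tends to 0 by uniform integrability. So (F4) gives the normal limit. Together with $\mathbb E\mathbb T_nf=\mu_{n,1}f\to Qf$ and $r_n\to\infty$, this gives $\mathbb T_nf\xrightarrow{\mathbb P}Qf$. ∎

### Proof of Theorem 1

Write $\mathbb C:=\mathbb C(\tilde\rho)$, and work on the event $\hat\rho_n\in I$, whose probability tends to 1. The solutions of (1) in $\Theta$ are the fixed points of
$$N_n(\theta):=\theta+\mathbb C^{-1}\mathbb T_n\psi(\cdot;\theta,\hat\rho_n).$$
Since $Q\dot\psi_{\tilde\rho}=-\mathbb C$, the Jacobian of this map is
$$\dot N_n(\theta)=\mathbb C^{-1}\Big\{(\mathbb T_n-Q)\dot\psi_{\tilde\rho}+\mathbb T_n\big[\dot\psi(\cdot;\theta,\hat\rho_n)-\dot\psi_{\tilde\rho}\big]\Big\}.$$
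The first term in braces is $o_{\mathbb P}(1)$ by Lemma 2(ii). By Lemma 1, the second has norm at most $c(|\theta-\theta_0|+|\hat\rho_n-\tilde\rho|)\,\mathbb T_nL$, and $\mathbb T_nL\xrightarrow{\mathbb P}1+\gamma_0$. Thus there are a constant $c_0$ and variables $\varepsilon_n=o_{\mathbb P}(1)$ such that, with probability tending to 1,
$$\|\dot N_n(\theta)\|\le\varepsilon_n+c_0|\theta-\theta_0|\qquad\text{for all }\theta\in\Theta. \tag{11}$$
Likewise $\xi_n=N_n(\theta_0)-\theta_0$ is $o_{\mathbb P}(1)$, because $\mathbb T_n\psi_{\tilde\rho}\xrightarrow{\mathbb P}0$ and $|\psi_{\hat\rho_n}-\psi_{\tilde\rho}|\le c|\hat\rho_n-\tilde\rho|L$.

Shrink $\Theta$ so that its radius $R$ satisfies $c_0R\le1/4$. With probability tending to 1 we have (11), $\varepsilon_n\le1/4$ and $|\xi_n|\le R/2$. Then $N_n$ is $\frac12$-Lipschitz and maps $\Theta$ into itself. It has a unique fixed point $\hat\theta_n$, which is measurable as the limit of the iterates from $\theta_0$.

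From $|\hat\theta_n-\theta_0|\le|\xi_n|+\frac12|\hat\theta_n-\theta_0|$ we get $|\hat\theta_n-\theta_0|\le2|\xi_n|$, and hence consistency. A second use of (11) gives
$$|\hat\theta_n-\theta_0-\xi_n|=|N_n(\hat\theta_n)-N_n(\theta_0)|\le(\varepsilon_n+2c_0|\xi_n|)\,2|\xi_n|,$$
which is (4). Any consistent sequence of solutions lies in $\Theta$, and so coincides with this one, with probability tending to 1. ∎

### Proof of Theorem 2 and Proposition 1

By (5) and $S\le s(\tilde\rho)$, the components of $\psi_{\tilde\rho}$ are linear combinations of functions covered by Lemma 2(i). As $Q\psi_{\tilde\rho}=0$, that lemma and (7) give $r_n\mathbb E\mathbb T_n\psi_{\tilde\rho}\to\lambda\sqrt{b(x)}\,Q(\psi_{\tilde\rho}\eta)$. Lemma 2(ii), (4) and (5) now yield
$$r_n(\hat\theta_n-\theta_0)\rightsquigarrow N_2\big(\lambda\sqrt{b(x)}\,\mathbb C^{-1}(\tilde\rho)\,Q(\psi_{\tilde\rho}\eta),\ \mathbb V(\tilde\rho)\big).$$
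This is Proposition 1, since $Q(\psi_{\tilde\rho}\eta)=-\mathbb B(\tilde\rho)\mathbb D(\tilde\rho)$.

If $\tilde\rho=\rho_0$, then $\eta$ is the second component of $\ell_{\tilde\rho}$. By (3), $Q(\psi_{\rho_0}\eta)$ is the second column of $\mathbb C(\rho_0)$. The limiting mean is therefore $(0,\lambda\sqrt{b(x)})^\top$, which is the limit of $r_n(0,\delta_n)^\top$. This proves Theorem 2. ∎

### Proof of Theorem 3

Put $H_n(\rho):=r_n\mathbb T_n\psi_\rho$. In view of (4) and the preceding proof, it suffices to show that $H_n(\hat\rho_n)-H_n(\rho_0)=o_{\mathbb P}(1)$.

Take the interval $I$ around $\rho_0$ so small that $s(\rho)\ge S$ on $I$. Differentiating $Q\psi_\rho=0$ gives $Q\,\partial_\rho\psi_\rho=0$. By (5), $\partial_\rho\psi_\rho$ is a combination of $1$, $f_{s(\rho),0}$ and $f_{s(\rho),1}$ with coefficients bounded on $I$. Hence $\mathbb EH_n'(\rho)=O(1)$ uniformly on $I$, by Lemma 2(i) and (7). By the equality in (10), the variances of the components of $H_n'(\rho)$ are at most $c\,\mu_{n,2}(L^2)=O(1)$.

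It follows that $\mathbb E\int_I|H_n'(\rho)|^2d\rho=O(1)$. On the event $\hat\rho_n\in I$, the Cauchy–Schwarz inequality gives
$$|H_n(\hat\rho_n)-H_n(\rho_0)|^2\le|\hat\rho_n-\rho_0|\int_I|H_n'(\rho)|^2\,d\rho=o_{\mathbb P}(1).\qquad ∎$$

### Explicit form of the matrices

The matrix $\mathbb B$ in (5) is (29) of DGG. Each entry of $\tau_\rho\tau_\rho^\top$ is a single function $f_{s,j}$, so (6) gives their expressions (18)–(27) for $\mathbf\Sigma$. Applied to $\tau_\rho\eta$, it gives their (14)–(17) and (31) for $\mathbb D$. Finally, (2), (3) and (6) show that $\gamma_0^{\alpha+2}\mathbb C(\rho)$ has entries
$$\begin{aligned}c_{11}&=\frac2{(1+a)^3}-\frac2{(1+a)^2}+\frac1{1+a}=\frac{1+a^2}{(1+a)^3},\\ c_{12}&=\frac a{(1+a)^2}-\frac{(1-\rho)(a-\rho)}{(1+a-\rho)^2}=\frac{\rho(1-\rho)(1+a+a^2)+\rho a^3}{(1+a)^2(1+a-\rho)^2},\\ c_{22}&=\frac{(1-\rho)^2}{1+a-2\rho}-\frac{2(1-\rho)}{1+a-\rho}+\frac1{1+a}=\frac{\rho^2\{1-\rho+a(a-\rho)\}}{(1+a)(1+a-\rho)(1+a-2\rho)},\end{aligned}$$
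in agreement with their (30).
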